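\documentclass[12pt]{article}
\usepackage[top=2cm, bottom=2cm, left=2cm, right=2cm]{geometry}
\usepackage{amsfonts,mathrsfs,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\1{\mathbf{1}}
\def\G{\mathscr{G}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\prob}{\mathsf{Pr}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{On the Flow Needed for Consensus in Random Models\\ with an Uncertain Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The infinite flow theorem decides whether an averaging dynamics is ergodic. We determine how much flow is needed for a given accuracy. The dynamics is $x(k+1)=(1-a)x(k)+aW(k)x(k)$, where the random stochastic matrices $W(k)$ do not depend on the step size $a$ and have a common positive steady state in conditional expectation. For one known step size, bounded flow can give any accuracy. We prove that the least expected flow, weighted by the steady state, that gives accuracy $\eps$ throughout a fixed interval of step sizes is of exact order $(\log(1/\eps))^{2/\ell}$. Here the minimum is over the models whose conditional expected flows decompose into cycles of length at most $\ell$. For reversible models, which are the case $\ell=2$, we obtain a sharp bound on the expected logarithm of the error, and a single exchange between two agents is extremal. It follows that the almost sure convergence rate of an i.i.d.\ model with reversible mean and spectral gap $\lambda$ lies between $a(1-a)\lambda$ and $Ka\lambda/(1-a)$, for every $K\ge3$ and all step sizes outside a set of measure at most $21e^{-2K}$. The upper bound also holds for every stationary ergodic schedule of symmetric gossip. No constant depends on the number of agents.
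\end{abstract}

\section{Introduction}\label{sec:intro}

Agents that repeatedly average their values can agree only if enough information passes between each group and the rest of the network. Touri and Nedi\'c \cite{TN11} made this precise for independent random stochastic matrices with time-variant distributions. If the matrices have a feedback property and a common positive steady state in expectation, then the model is ergodic exactly when the expected flow across every cut is infinite. This infinite flow theorem and its relatives now cover much larger classes of chains \cite{TN14,HT13,BM,PFT}.

An algorithm, however, runs for a finite time and spends a finite flow. In this paper we ask how accurate a consensus that flow can produce, given that the links may be scheduled in any order and that traffic inside the two sides of a cut is unrestricted.

For a single known step size there is no limit on the accuracy. A schedule can be tuned so that the errors cancel, as in finite-time consensus \cite{HSJ,SLJJ}, and Example~\ref{ex:known} shows that invertibility of the matrices does not prevent this. We show that an exact law appears once the same schedule has to work for a range of step sizes. The law is governed by the length of the cycles along which the expected flow circulates. This parameter plays no role in the infinite flow theorem.

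Our contributions are as follows. They concern models that are chosen independently of the step size and have a common positive steady state in conditional expectation.
1) Among models with cycles of length at most $\ell$, the least weighted flow that gives accuracy $\eps$ on a fixed interval of step sizes is of exact order $(\log(1/\eps))^{2/\ell}$ (finite flow theorem, Theorem~\ref{thm:main}). The lower bound applies to every model of the infinite flow theorem, with $\ell$ equal to the number of agents. Without a common positive steady state, bounded flow across a cut suffices (Example~\ref{ex:nosteady}).
2) For reversible models, we give a sharp bound, as a function of the step size, on the expected logarithmic accuracy per unit of flow (Theorem~\ref{thm:limit}).
3) For reversible i.i.d.\ models and all step sizes outside a small set, the spectral gap of the expected matrix determines the almost sure convergence rate up to a factor that does not depend on the network. In the same sense, no stationary ergodic schedule of symmetric gossip is faster than the i.i.d.\ schedule with the same link frequencies (Theorem~\ref{thm:rate}).
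4) For reversible models with independent uniform step sizes, no exceptional set is needed, at the cost of a logarithmic factor that cannot be removed in general (Theorem~\ref{thm:random}).

Most known rate estimates, including those in \cite{TN11}, say that enough flow gives fast convergence. The converse estimates that we know of have a different scope. Boyd et al.\ \cite{Boyd} show that the spectral gap governs the time at which the error of i.i.d.\ gossip is below $\eps$ with probability $1-\eps$. Bajovi\'c et al.\ \cite{Baj} express the large deviation rate through a minimum cut. Both results describe rare slow realizations. The rate of a typical realization is a Lyapunov exponent \cite{FZ,DBTV,GG}. Mean-square analysis bounds this rate from below, and the two have been compared for particular algorithms on large networks \cite{FZ,DBTV}. We are not aware of an earlier upper bound in terms of the spectral gap that is uniform over networks. Estimates such as Gao's inequality for products of projections \cite{Gao} show that a small flow cannot halve the error. They cannot be iterated, because the error may cancel between successive time blocks.

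Our method is to continue the supermartingale of \cite{TN11} to complex step sizes and then to apply potential theory. Subharmonicity in a parameter was introduced into the study of Lyapunov exponents by Herman \cite{Herman}; see also \cite{SS,Avila}. The closest result of this kind is the multivariate Golden--Thompson inequality of Sutter, Berta and Tomamichel \cite{SBT}, which averages over complex exponents. Lemm and Sutter \cite{LS} remove the complex exponents under gap and alignment assumptions. Our averages are over real parameters, and Corollary~\ref{cor:GT} is a Golden--Thompson inequality with real exponents only. The sector estimate for cycles in Lemma~\ref{lem:sector} belongs to the theory of centered Markov chains \cite{Mathieu}, and the same angle occurs in the eigenvalue bound of Dmitriev and Dynkin \cite{DD}. Our constructions use the principle of counter-current heat exchange, and Example~\ref{ex:nosteady} is in the spirit of the simulation of one coin by another \cite{MP}.

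Section~\ref{sec:problem} defines the models, their flow and their error. Section~\ref{sec:basic} relates this flow to the flow across cuts and gives two examples of consensus with bounded flow. Section~\ref{sec:complex} develops the tools for complex step sizes. Section~\ref{sec:reversible} treats reversible models, and Section~\ref{sec:general} proves the finite flow theorem. Section~\ref{sec:conclusion} concludes the paper.

\medskip
\noindent{\bf Notation and Basic Terminology.}
Vectors are columns, $e_i$ is the $i$th coordinate vector, and $\1$ is the vector of ones. The imaginary unit is $\ii$. Stochastic matrices are row-stochastic, and $[m]=\{1,\ldots,m\}$ with $m\ge2$. A set $S\subset[m]$ is nontrivial if neither $S$ nor its complement $\bar S$ is empty. For such a set, $W_S=\sum_{i\in S,j\in\bar S}(W_{ij}+W_{ji})$.

We denote steady states by $\mu$, since $\pi$ is needed for angles. Given a stochastic vector $\mu>0$, we write $\mu(S)=\sum_{i\in S}\mu_i$ and, for $x,y\in\C^m$,
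\[
\langle x,y\rangle=\sum_i\mu_ix_i\bar y_i,\qquad \|x\|^2=\langle x,x\rangle,\qquad
V(x)=\|x-(\mu^Tx)\1\|^2=\min_{c\in\C}\|x-c\1\|^2 .
\]
A real vector $v$ is \emph{normalized} if $\mu^Tv=0$ and $\|v\|=1$. Logarithms are natural, $t_+=\max\{t,0\}$, and the measure of a set of step sizes is its Lebesgue measure. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Problem Formulation and Terminology}\label{sec:problem}

A \emph{model} is a sequence $\{W(k)\}_{k\ge0}$ of random $m\times m$ stochastic matrices, together with a filtration $\{\G_k\}$ such that $W(k)$ is $\G_{k+1}$-measurable. We put
\[
L(k)=I-W(k),\qquad \bar W(k)=\EXP{W(k)\mid\G_k}.
\]
For independent matrices we use the natural filtration, so that $\bar W(k)=\EXP{W(k)}$. With a \emph{step size} $a\in(0,1)$, the model drives the system
\begin{equation}\label{eq:dyn}
x(k+1)=(I-aL(k))\,x(k)\qquad\text{for }k\ge0 .
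\end{equation}
Thus $x(n)=\Phi_a(n)x(0)$, where $\Phi_a(n)=(I-aL(n-1))\cdots(I-aL(0))$. The model itself never depends on $a$. For instance, if $W(k)$ is the transposition of agents $i$ and $j$, then \eqref{eq:dyn} is a symmetric gossip step in which each of the two agents gives weight $a$ to the other.

The model has \emph{steady state} $\mu$ if $\mu>0$ is a deterministic stochastic vector and $\mu^T\bar W(k)=\mu^T$ almost surely for all $k$. In that case the matrix
\[
Q_{ij}(k)=\mu_i\bar W_{ij}(k)
\]
has its $i$th row sum equal to its $i$th column sum for each $i$. Its off-diagonal part is therefore a circulation, and so a nonnegative combination of adjacency matrices of simple directed cycles.

\begin{definition}
Let $\ell\ge2$. A model with a steady state has \emph{cycle length at most $\ell$} if, almost surely for every $k$, this combination can be chosen to use only cycles with at most $\ell$ nodes. The model is \emph{reversible} if this holds with $\ell=2$, that is, if each $Q(k)$ is symmetric.
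\end{definition}

Every model with $m$ agents and a steady state has cycle length at most $m$. Symmetric matrices with arbitrary dependence in time form a reversible model. So do independent matrices with symmetric expectations, such as those of broadcast gossip on an undirected graph.

\begin{definition}
For a model with steady state $\mu$ and a normalized vector $v$, let
\[
F_n(v)=\frac12\sum_{k=0}^{n-1}\sum_{i,j}\mu_i\,\EXP{W_{ij}(k)}(v_i-v_j)^2 .
\]
The \emph{flow} and the \emph{error} of the model at time $n$ are
\[
F_n=\min_vF_n(v),\qquad d_n(a)=\max_v\sqrt{V(\Phi_a(n)v)},
\]
where $v$ ranges over the normalized vectors.
\end{definition}

The flow $F_n$ is the algebraic connectivity of the graph of accumulated expected flows. It is deterministic and does not depend on the order of the matrices. The error $d_n(a)$ is the operator norm of $\Phi_a(n)$ on $\R^m$ modulo the constant vectors. It is random and bounded above by a constant that depends only on $\mu$.

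Throughout the paper, $J=[\alpha,\beta]$ is a fixed interval with $0<\alpha<\beta<1$.

\begin{definition}
A model \emph{reaches $\eps$-consensus on $J$ at time $n$} if $\prob(d_n(a)\le\eps)\ge\frac12$ for each $a\in J$. We let $F^*_\ell(\eps)$ be the infimum of $F_n$ over all times $n$ and all models that do so and have cycle length at most $\ell$. The number of agents and the steady state are arbitrary.
\end{definition}

\section{Flow and Consensus}\label{sec:basic}

In this section we compare $F_n$ with the flow across cuts. We then show why both a range of step sizes and a steady state are needed in our results.

\subsection{Basic Relations}

\begin{lemma}\label{lem:cuts}
For a model with steady state $\mu$,
\[
\frac{\min_i\mu_i}{2m^2}\,\min_S\sum_{k=0}^{n-1}\EXP{W_S(k)}\ \le\ F_n\ \le\ 2\min_S\sum_{k=0}^{n-1}\EXP{W_S(k)},
\]
where $S$ ranges over the nontrivial sets.
\end{lemma}

\begin{proof}
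The entries of a normalized vector span an interval of length at least~1. Hence two consecutive values differ by at least $1/m$. Taking $S$ to be the set of agents below this gap gives the first inequality.

For the second, we may assume that $\mu(S)\le\frac12$. Let $v_S$ be the indicator of $S$, centered and scaled to be normalized. A circulation carries equal amounts in the two directions across a cut, so
\begin{equation}\label{eq:cut}
F_n(v_S)=\frac1{\mu(S)\mu(\bar S)}\sum_{k=0}^{n-1}\ \sum_{i\in S,j\in\bar S}\mu_i\,\EXP{W_{ij}(k)} .
\end{equation}
Now use $\mu_i\le\mu(S)$ for $i\in S$, and $\mu(\bar S)\ge\frac12$.
\end{proof}

The matrices $I-aL(k)$ have diagonal entries at least $1-a$. So, for an independent model with a steady state and any $a\in(0,1)$, the infinite flow theorem of \cite{TN11} states that these matrices form an almost surely ergodic chain if and only if $F_n\to\infty$.

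\subsection{Consensus with Bounded Flow}

An \emph{exchange of ratio $\rho$} between agents $i$ and $j$ keeps $x_i+x_j$ fixed and multiplies $x_i-x_j$ by $\rho$. Start from $(1,1,-1,-1)$ and perform exchanges of ratio $\rho$ between the pairs
\begin{equation}\label{eq:pairs}
(2,3),\quad(1,3),\quad(2,4),\quad(1,4),
\end{equation}
in this order. Let $P(\rho)$ be the final mean of the first two entries. Then $P$ is a polynomial with $P(1)=1$. For $\rho=0$ the final vector is $(0,-\frac12,\frac12,0)$, so $P(0)=-\frac14$. We fix a root $\rho_*\in(0,1)$ of $P$. It will be used again in Section~\ref{sec:sufficient}.

\begin{example}[Known step size]\label{ex:known}
Fix any $a\in(0,1)$, and take four agents with uniform $\mu$. Choose an integer $r$ and $w\in(0,\frac12]$ with $(1-2aw)^r=\rho_*$. Using the matrix $I-w(e_i-e_j)(e_i-e_j)^T$ for $r$ steps performs an exchange of ratio $\rho_*$. Carry out the four exchanges \eqref{eq:pairs} in this way. Before and after them, use for $T$ steps the matrix that averages within $\{1,2\}$ and within $\{3,4\}$.

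If these two averagings were complete, the error would be $|P(\rho_*)|=0$. Hence $d_n(a)\le2(1-a)^T$. By Lemma~\ref{lem:cuts}, $F_n$ is bounded independently of $T$. All the matrices $I-aL(k)$ are symmetric and invertible. $\square$
\end{example}

\begin{example}[No steady state]\label{ex:nosteady}
We construct deterministic chains on eight agents that achieve any prescribed accuracy for all $a\in J$ and $x(0)\in[0,1]^8$, with a bounded value of $\sum_kW_S(k)$ for a fixed cut. Say that $i$ \emph{listens} to $j$ with weight $w\in(0,1]$ when $W(k)=I+we_i(e_j-e_i)^T$. By listening many times, $i$ can \emph{copy} $j$ with any desired accuracy, uniformly on $J$.

The side $S$ has agents $A,B,X,Y$, and the side $\bar S$ has agents $A',B',X',Y'$ that act in the same way. We use the same letters for their values. Fix $r$ with $(1-\alpha)^r\le\frac14$, and put $q=(1-a)^r$. Agent $B$ copies $A$ and then listens to $A'$ for $r$ steps with weight~1, so that $B=A+(1-q)(A'-A)$. These steps and their counterparts for $B'$ are the only ones that cross the cut. Thus $\sum_kW_S(k)=2r$.

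Next, the following round is repeated. First $X$ listens to $A$ with a small weight $\delta$. Then, for $j=0,\ldots,M$, agent $Y$ copies $B$ and listens to $X$ for $rj$ steps with weight~1, after which $X$ listens to $Y$ with weight $2^j\delta$. With exact copying, one round changes $X$ by
\[
a\delta\bigl[(A-X)+h(B-X)\bigr]+O(\delta^2),\qquad h=\sum_{j=0}^M(2q)^j .
\]
For fixed $M$, many rounds bring $X$ within $O(\delta)$ of $(A+hB)/(1+h)$. As $M\to\infty$, we have $h/(1+h)\to1/(2-2q)$, so this value tends to $(A+A')/2$ uniformly on $J$. The same holds for $X'$. Finally, each agent copies the agent $X$ or $X'$ on its side. The prescribed accuracy is obtained by choosing, in order, $M$, $\delta$, the number of rounds and the accuracy of copying. $\square$
\end{example}

\section{Model with a Complex Step Size}\label{sec:complex}

The matrix $\Phi_z(n)$ is a polynomial in $z$, so it is defined for complex $z$. We show that $V$ remains a stochastic Lyapunov function for $z$ in a lens whose angle depends only on $\ell$. We then prove the estimate on superharmonic functions that is needed for reversible models.

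\subsection{A Supermartingale in a Lens}

For $x,y\in\C^m$, define
\[
B_k(x,y)=\langle(I-\bar W(k))x,y\rangle=\sum_{i\ne j}Q_{ij}(k)(x_i-x_j)\bar y_i,\qquad D_k(x)=\re B_k(x,x).
\]
Since $Q(k)$ is a circulation, $D_k(x)=\frac12\sum_{i,j}Q_{ij}(k)|x_i-x_j|^2$. In particular, $F_n(v)=\sum_{k<n}\EXP{D_k(v)}$. Adding a multiple of $\1$ to $x$ or $y$ does not change $B_k(x,y)$.

\begin{lemma}\label{lem:sector}
Let the model have cycle length at most $\ell$, and let $x,y$ be bounded $\G_k$-measurable vectors in $\C^m$. Then, almost surely,
\[
|B_k(x,y)|\le\frac{\sqrt{D_k(x)D_k(y)}}{\sin(\pi/\ell)},\qquad
\EXP{\|L(k)x\|^2\mid\G_k}\le2D_k(x).
\]
\end{lemma}

\begin{proof}
A cycle with $r\le\ell$ nodes contributes to $B_k$ a nonnegative multiple of the Euclidean form of $I-Z$, where $Z$ is the cyclic shift of its nodes. The matrix $I-Z$ is normal. Its nonzero eigenvalues have modulus $2\sin(\pi j/r)$ and real part $2\sin^2(\pi j/r)$, for $0<j<r$. Each modulus is thus at most the real part divided by $\sin(\pi/\ell)$. The Cauchy--Schwarz inequality, applied over all eigenvectors of all the cycles, gives the first bound.

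By convexity, $\EXP{\|W(k)x\|^2\mid\G_k}\le\sum_{i,j}Q_{ij}(k)|x_j|^2=\|x\|^2$. Expanding $\|W(k)x\|^2=\|x-L(k)x\|^2$ gives the second bound.
\end{proof}

Consider the domain
\[
\Lambda_\ell=\Bigl\{\frac s{1+s}\ :\ s\ne0,\ |\arg s|<\frac\pi\ell\Bigr\}.
\]
It is a lens that contains $(0,1)$ and has corners of angle $2\pi/\ell$ at $0$ and $1$. For $\ell=2$ it is a disc.

\begin{theorem}\label{thm:super}
Let the model have cycle length at most $\ell$, let $v$ be normalized, and let $x(k)=\Phi_z(k)v$ with $z\in\C$. Then
\begin{equation}\label{eq:super}
\EXP{V(x(k+1))\mid\G_k}\le V(x(k))-2\re\bigl[z(1-\bar z)B_k(x(k),x(k))\bigr].
\end{equation}
If $z$ lies in the closure of $\Lambda_\ell$, then $\{V(x(k))\}$ is a supermartingale and $\EXP{V(\Phi_z(n)v)}\le1$.
\end{theorem}

\begin{proof}
Put $y=x(k)-(\mu^Tx(k))\1$. Since $L(k)\1=0$, we have $V(x(k+1))\le\|y-zL(k)y\|^2$. By Lemma~\ref{lem:sector}, the conditional expectation of the right side is at most
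\[
\|y\|^2-2\re[zB_k(y,y)]+2|z|^2\re B_k(y,y).
\]
This is \eqref{eq:super}. By the same lemma, $B_k(y,y)$ is zero or has argument at most $\pi/2-\pi/\ell$ in absolute value. If $z=s/(1+s)$, then $z(1-\bar z)=s/|1+s|^2$. The real part in \eqref{eq:super} is therefore nonnegative on $\Lambda_\ell$ and, by continuity, on its closure.
\end{proof}

Near the corner $z=0$, the dynamics is controlled by the flow.

\begin{lemma}\label{lem:small}
Let the model have cycle length at most $\ell$, let $v$ be normalized, and let $0<a\le\frac12$. Then
\[
\EXP{\|\Phi_a(n)v-v\|^2}\le\frac{aF_n(v)}{\sin^2(\pi/\ell)} .
\]
\end{lemma}

\begin{proof}
Write $x=\Phi_a(k)v$. By Lemma~\ref{lem:sector},
\begin{align*}
\EXP{\|x-aL(k)x-v\|^2\mid\G_k}-\|x-v\|^2
&\le-2a(1-a)D_k(x)+2aB_k(x,v)\\
&\le-aD_k(x)+\frac{2a\sqrt{D_k(x)D_k(v)}}{\sin(\pi/\ell)}
\le\frac{aD_k(v)}{\sin^2(\pi/\ell)} .
\end{align*}
Take expectations and sum over $k<n$.
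\end{proof}

\subsection{Positive Superharmonic Functions}

We use the Riesz--Herglotz representation \cite{AG,Ransford}. It states that a nonnegative superharmonic function $u\not\equiv\infty$ on the half-plane $\re s>0$ has the form
\begin{equation}\label{eq:riesz}
u(s)=c_0\re s+\int_\R\frac{\re s}{|s-\ii y|^2}\,\nu_1(dy)+\int_{\re\zeta>0}\log\Bigl|\frac{s+\bar\zeta}{s-\zeta}\Bigr|\,\nu_2(d\zeta),
\end{equation}
where $c_0\ge0$ and $\nu_1,\nu_2$ are nonnegative measures. Define
\[
\kappa(s)=\frac1{2s}\log\Bigl|\frac{1+s}{1-s}\Bigr|\quad\text{for }s>0,\qquad\kappa(0)=1 .
\]
A \emph{test function} is a convex nondecreasing function $\Psi:\R\to[0,\infty)$ that vanishes on $(-\infty,1]$. We set $\Psi(\infty)=\sup\Psi$.

\begin{lemma}\label{lem:potential}
Let $u\ge0$ be superharmonic on $\re s>0$, and suppose that $u(s)/s\to F\in(0,\infty)$ as $s\downarrow0$. Put $\sigma(s)=u(s)/(Fs)$ for $s>0$. Then, for every test function $\Psi$ and every $s_0>0$,
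\[
\int_0^\infty\Psi(\sigma(s))\frac{ds}s\le\int_0^\infty\Psi(\kappa(s))\frac{ds}s,\qquad
\frac2\pi\int_0^{\pi/2}\sigma\Bigl(\frac{s_0}{\cos t}\Bigr)dt\le1 .
\]
\end{lemma}

\begin{proof}
Divide \eqref{eq:riesz} by $s$ and let $s\downarrow0$. Fatou's lemma gives
\begin{equation}\label{eq:mass}
c_0+\int\frac{\nu_1(dy)}{y^2}+\int\frac{2\re\zeta}{|\zeta|^2}\,\nu_2(d\zeta)\le F .
\end{equation}
For real $s>0$, the first kernel in \eqref{eq:riesz} is at most $s/y^2$. Since $\artanh$ is convex on $[0,1)$ and vanishes at $0$, the second kernel satisfies
\[
\log\Bigl|\frac{s+\bar\zeta}{s-\zeta}\Bigr|
=\artanh\frac{2s\re\zeta}{s^2+|\zeta|^2}
\le\frac{\re\zeta}{|\zeta|}\artanh\frac{2s|\zeta|}{s^2+|\zeta|^2}
=s\,\frac{2\re\zeta}{|\zeta|^2}\,\kappa\Bigl(\frac s{|\zeta|}\Bigr).
\]
Take the image of the measure $2F^{-1}|\zeta|^{-2}\re\zeta\,\nu_2(d\zeta)$ under $\zeta\mapsto1/|\zeta|$. By \eqref{eq:mass}, adding an atom at $0$ turns it into a probability measure $\chi$ on $[0,\infty)$ such that
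\begin{equation}\label{eq:mixture}
\sigma(s)\le\int\kappa(bs)\,\chi(db)\qquad\text{for all }s>0 .
\end{equation}
The first assertion follows from Jensen's inequality, the invariance of $ds/s$ under dilations, and $\Psi(\kappa(0))=0$.

For the second, we use the classical value of the first Fourier coefficient of $\log|\cos t-b|$. For $b>0$, it gives
\[
\frac2\pi\int_0^{\pi/2}\kappa\Bigl(\frac b{\cos t}\Bigr)dt
=-\frac1{\pi b}\int_0^\pi\cos t\,\log|\cos t-b|\,dt
=\begin{cases}1,&b\le1,\\ 1-\sqrt{1-b^{-2}},&b>1.\end{cases}
\]
The left side equals 1 for $b=0$ as well. Integrating \eqref{eq:mixture} completes the proof.
\end{proof}

The lemma also yields a matrix inequality, which may be compared with that of \cite{SBT}. Here $\|\cdot\|_2$ denotes the Euclidean norm and the corresponding operator norm.

\begin{corollary}\label{cor:GT}
For Hermitian matrices $H_1,\ldots,H_n$ of the same size,
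\[
\lambda_{\max}(H_1+\cdots+H_n)\le\frac2\pi\int_0^{\pi/2}\cos t\,\log\bigl\|e^{H_n/\cos t}\cdots e^{H_1/\cos t}\bigr\|_2\,dt .
\]
\end{corollary}

\begin{proof}
Adding a multiple of $I$ to $H_k$ changes both sides by the same amount, so we may take each $H_k$ negative definite. Let $v$ be a unit eigenvector for the largest eigenvalue of $\sum_kH_k$. The function $u(s)=-\log\|e^{sH_n}\cdots e^{sH_1}v\|_2$ satisfies the assumptions of Lemma~\ref{lem:potential} with $F=-\lambda_{\max}(\sum_kH_k)$. Apply the second assertion with $s_0=1$.
\end{proof}

\section{Reversible Models}\label{sec:reversible}

For a reversible model, the substitution $s=z/(1-z)$ maps the lens onto a half-plane, and Lemma~\ref{lem:potential} gives bounds with exact constants.

\subsection{Accuracy per Unit of Flow}

When $F_n>0$, define the \emph{efficiency} of the model at step size $a$ by
\[
\sigma_n(a)=\frac{1-a}{a}\cdot\frac{\EXP{\log(1/d_n(a))}}{F_n}\ \in(-\infty,\infty].
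\]
The simplest model is a single transposition of two agents. It has $F_1=2$ and $d_1(a)=|1-2a|$, so its efficiency is $\kappa(a/(1-a))$. The next theorem shows that this model is extremal among reversible models of every size and duration.

\begin{theorem}\label{thm:limit}
Let the model be reversible, and let $F_n>0$.
\begin{enumerate}
\item[(a)] For every test function $\Psi$,
\[
\int_0^1\Psi(\sigma_n(a))\frac{da}{a(1-a)}\le\int_0^\infty\Psi(\kappa(s))\frac{ds}s .
\]
\item[(b)] For every $s_0>0$,
\[
\frac2\pi\int_0^{\pi/2}\sigma_n\Bigl(\frac{s_0}{s_0+\cos t}\Bigr)dt\le1 .
\]
\item[(c)] For every $K\ge3$, the set $\{a\in(0,1):\sigma_n(a)>K\}$ has measure at most $21e^{-2K}$.
\end{enumerate}
For a single transposition of two agents, (a) is an equality, (b) is an equality when $s_0\le1$, and the set in (c) has measure at least $\frac12e^{-2K}$.
\end{theorem}

\begin{proof}
Choose a normalized $v$ with $F_n(v)=F_n$. For $\re s>0$, put
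\[
u(s)=-\tfrac12\,\EXP{\log V(\Phi_z(n)v)},\qquad z=\frac s{1+s}.
\]
For each realization, $V(\Phi_z(n)v)$ is a sum of squared moduli of polynomials in $z$, so its logarithm is subharmonic. The coefficients of these polynomials are bounded uniformly over the realizations. Hence $u$ is lower semicontinuous by Fatou's lemma, and it satisfies the super-mean-value inequality by Fubini's theorem. Also, $u\ge0$ by Theorem~\ref{thm:super} and Jensen's inequality.

For real $a\to0$ we have, uniformly over the realizations,
\[
V(\Phi_a(n)v)=1-2a\sum_{k<n}\langle L(k)v,v\rangle+O(a^2).
\]
Therefore $u(s)/s\to F_n$ as $s\downarrow0$, and Lemma~\ref{lem:potential} applies. With $s=a/(1-a)$, we have $\EXP{\log(1/d_n(a))}\le u(s)$ and $ds/s=da/(a(1-a))$. This proves (a) and (b).

To prove (c), note that
\[
\kappa(e^y)\le1+\tfrac12\log\coth(|y|/2).
\]
This is immediate for $y\ge0$. For $s=e^y<1$, it follows from $(1-s)\artanh s\le s$. Consequently, for $t\ge\frac52$, the set $\{y:\kappa(e^y)>t\}$ has measure at most $4\artanh(e^{2-2t})\le4.1\,e^{2-2t}$. Take $\Psi(t)=(t-K+\frac12)_+$. The right side of (a) is then at most
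\[
\int_{K-1/2}^\infty4.1\,e^{2-2t}\,dt=2.05\,e^{3-2K}.
\]
On the set where $\sigma_n>K$, the integrand on the left side of (a) is at least~2. This set therefore has measure at most $1.025\,e^{3-2K}\le21e^{-2K}$.

For the transposition, the equalities follow from its efficiency being $\kappa(s)$ and from the integral computed in Lemma~\ref{lem:potential}. Its efficiency exceeds $K$ whenever $0<1-2a<e^{-2K}$.
\end{proof}

For example, the efficiency of any reversible model is at most 5 outside a set of step sizes of measure less than $0.001$. By Example~\ref{ex:known}, every step size is exceptional for some model.

\subsection{Almost Sure Convergence Rate}

Suppose now that the sequence $\{W(k)\}$ is stationary and ergodic as a random process. Then $F_n=n\lambda$, where $\lambda=F_1$. For a reversible model, $\lambda$ is the spectral gap of $\EXP{W(0)}$, that is, one minus its second largest eigenvalue. The error is an operator norm, so Kingman's subadditive ergodic theorem \cite{Kingman} shows that, for each $a$,
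\begin{equation}\label{eq:rate}
\gamma(a):=\lim_{n\to\infty}\frac1n\,\EXP{\log\frac1{d_n(a)}}=\lim_{n\to\infty}\frac1n\log\frac1{d_n(a)}\qquad\text{almost surely}.
\end{equation}
The value $+\infty$ is allowed. We call $\gamma(a)$ the \emph{almost sure rate}.

\begin{theorem}\label{thm:rate}
Let the model be reversible, stationary and ergodic, with $\lambda>0$, and let $K\ge3$. Then
\[
\gamma(a)\le K\,\frac a{1-a}\,\lambda
\]
for all $a\in(0,1)$ outside a set of measure at most $21e^{-2K}$. If the model is i.i.d., then also $\gamma(a)\ge a(1-a)\lambda$ for every $a\in(0,1)$.
\end{theorem}

\begin{proof}
If $a$ violates the upper bound, then $\sigma_n(a)>K$ for all large $n$, by \eqref{eq:rate}. The first claim thus follows from Theorem~\ref{thm:limit}(c) and Fatou's lemma.

The second claim is the standard mean-square estimate \cite{Boyd,FZ}. For an i.i.d.\ model we have $D_k(x)\ge\lambda V(x)$. So \eqref{eq:super} gives $\EXP{V(\Phi_a(n)v)}\le e^{-2a(1-a)\lambda n}$ for each normalized $v$. Summing over an orthonormal basis of $\{v:\mu^Tv=0\}$ gives $\EXP{d_n(a)^2}\le m\,e^{-2a(1-a)\lambda n}$. Now apply Jensen's inequality.
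\end{proof}

\noindent\textit{i.i.d.\ Models}.\quad
Touri and Nedi\'c showed that the expected model decides ergodicity in their class. By Theorem~\ref{thm:rate}, for an i.i.d.\ model with reversible mean and most step sizes, it also decides the almost sure rate up to the factor $K/(1-a)^2$. The individual matrices need not be symmetric, invertible or average-preserving, and the links used at one time may be correlated in any way.

\medskip
\noindent\textit{Gossip Schedules}.\quad
Consider any stationary ergodic schedule of symmetric gossip on a connected network. This includes Markovian schedules and periodic schedules started at a uniformly random phase. The gap $\lambda$ depends only on the frequencies of the links. Let $\gamma_{\rm iid}$ be the rate of the i.i.d.\ schedule with the same frequencies. Then
\[
\gamma(a)\le\frac K{(1-a)^2}\,\gamma_{\rm iid}(a)
\]
outside a set of measure at most $21e^{-2K}$. In particular, if a schedule is $T$ times faster than i.i.d.\ gossip throughout a subinterval of $J$ of length $\delta\le\frac12$, then $T\le C\log(1/\delta)$, where $C$ depends only on $J$.

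\subsection{Random Step Sizes}

If the step size is drawn afresh at each time, then no exceptional set is needed.

\begin{theorem}\label{thm:random}
Let the model be reversible, with $F_n>0$. Let $a(0),a(1),\ldots$ be i.i.d.\ uniform on $J$ and independent of the model and its filtration. Let $\tilde d_n$ be the error when step size $a(k)$ is used at time $k$. Then
\[
\EXP{\log(1/\tilde d_n)}\le CF_n\log(4n/F_n),
\]
where $C$ depends only on $J$.
\end{theorem}

\begin{proof}
Since $D_k(v)\le2\|v\|^2$, we have $F_n\le2n$. Put $\delta=(F_n/4n)^2\le\frac14$. After all the $a(k)$ are adjoined to $\G_0$, the matrices $I-\beta^{-1}a(k)L(k)$ form a reversible model whose flow lies in $(0,F_n]$. Apply Theorem~\ref{thm:limit}(c) to this model with $K=\max\{3,\frac12\log(42/(\beta\delta))\}$. The exceptional set cannot cover $[(1-\delta)\beta,\beta]$. Hence there is $\theta\in[1-\delta,1]$ such that the error $d'_n$ for the step sizes $\theta a(k)$ satisfies
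\[
\EXP{\log(1/d_n')}\le KF_n/(1-\beta).
\]

We now replace $\theta a(k)$ by $a(k)$, one index at a time. With everything else fixed, the error as a function of the $k$th step size $t$ has the form $f(t)=\|M-tN\|_{\rm op}$ for some operators $M$ and $N$. If $N=0$, the replacement has no effect. Otherwise, let $t_*$ minimize $f$ on $\R$. Then $\|N\|_{\rm op}|t-t_*|\le f(t)+f(t_*)\le2f(t)$. For $t\in J$ we also have $f(\theta t)\le f(t)+\delta\|N\|_{\rm op}$. Hence, for $t\ne t_*$,
\[
\log f(\theta t)\le\log f(t)+\log\Bigl(1+\frac{2\delta}{|t-t_*|}\Bigr)\le\log f(t)+\sqrt{\frac{2\delta}{|t-t_*|}}\,.
\]
The mean of the last term over $t\in J$ is at most $C\sqrt\delta$, whatever the value of $t_*$. After $n$ replacements we obtain
\[
\EXP{\log(1/\tilde d_n)}\le KF_n/(1-\beta)+Cn\sqrt\delta .
\]
The choices of $\delta$ and $K$ give the result.
\end{proof}

\begin{example}
The logarithm in Theorem~\ref{thm:random} cannot be dropped. Let $J=[\frac14,\frac34]$, and take two groups of $N$ agents with uniform $\mu$. Apply, one at a time, the $N$ transpositions of a perfect matching between the groups. Before and after this, use for $T$ steps the matrix that averages within each group, where $(3/4)^T\le1/N$. By \eqref{eq:cut}, $F_n\le2$. If $\bar a$ is the mean of the $N$ step sizes used on the matching, then $\tilde d_n\le|1-2\bar a|+2/N$. Thus $\EXP{\tilde d_n}\le CN^{-1/2}$, and so $\EXP{\log(1/\tilde d_n)}\ge\frac12\log N-C$. $\square$
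\end{example}

\section{Models with Bounded Cycle Length}\label{sec:general}

We now turn to general $\ell$. The corner of the lens $\Lambda_\ell$ leads to a lower bound on the flow with exponent $2/\ell$. We then construct chains that attain this exponent. Constants in this section depend only on $\ell$ and $J$.

\subsection{Necessary Flow}

We use the following standard fact \cite{Ransford}. Let $h$ be subharmonic on $\C$, let $\Omega$ be a bounded domain whose boundary consists of finitely many arcs, and let $\omega$ be the harmonic measure of $\Omega$ at a point $z_0\in\Omega$. Then $h(z_0)\le\int h\,d\omega$.

\begin{theorem}\label{thm:necessary}
If a model with cycle length at most $\ell$ reaches $\eps$-consensus on $J$ at time $n$, where $0<\eps<1$, then
\[
\log(1/\eps)\le C(1+F_n)^{\ell/2}.
\]
\end{theorem}

\begin{proof}
The map $w(z)=(z/(1-z))^{\ell/2}$ takes $\Lambda_\ell$ conformally onto the right half-plane, and it takes $J$ onto an interval $[A,B]$. Fix $c_1>0$ with $c_1\le\sin^2(\pi/\ell)/32$ and $w(c_1)\le A/2$. Put $a_0=c_1/(1+F_n)$, and let $\omega$ be the harmonic measure of $\Lambda_\ell\setminus J$ at $a_0$.

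We first bound $\omega(J)$ from below. Let $H(w)$ be the harmonic measure of the slit $[A,B]$ at a point $w$ of the slit half-plane. It is positive and harmonic on the disc $|w-A/2|<A/2$. By Harnack's inequality, $H(w)\ge H(A/2)\,w/A$ for $0<w\le A/2$. By conformal invariance,
\begin{equation}\label{eq:omega}
\omega(J)=H(w(a_0))\ge c\,a_0^{\ell/2}.
\end{equation}

Choose a normalized $v$ with $F_n(v)=F_n$. The random function $h(z)=\frac12\log V(\Phi_z(n)v)$ is subharmonic on $\C$. Put
\[
X=\int h_+\,d\omega,\qquad Y=\omega\bigl(\{a\in J:h(a)\le\log\eps\}\bigr).
\]
For every realization,
\begin{equation}\label{eq:twoconst}
h(a_0)\le X-Y\log(1/\eps).
\end{equation}
We estimate the three random variables in \eqref{eq:twoconst} in turn.

By Lemma~\ref{lem:small}, $\EXP{\|\Phi_{a_0}(n)v-v\|^2}\le1/32$. Since $\sqrt{V(x)}\ge1-\|x-v\|$, Markov's inequality gives $\prob(h(a_0)<-\log2)\le\frac18$.

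Next, $h_+(z)\le\frac12V(\Phi_z(n)v)$, and $\omega$ is supported in the closure of $\Lambda_\ell$. Theorem~\ref{thm:super} gives $\EXP X\le\frac12$, and so $\prob(X>3)\le\frac16$.

Finally, $h(a)\le\log d_n(a)$ on $J$. Hence $\EXP Y\ge\omega(J)/2$ by Fubini's theorem. As $Y\le\omega(J)$, it follows that $\prob(Y\ge\omega(J)/4)\ge\frac13$.

Since $\frac13>\frac18+\frac16$, some realization has $h(a_0)\ge-\log2$, $X\le3$ and $Y\ge\omega(J)/4$. For this realization, \eqref{eq:twoconst} yields $\log(1/\eps)\le15/\omega(J)$. The theorem follows from \eqref{eq:omega}.
\end{proof}

\subsection{Sufficient Flow}\label{sec:sufficient}

The chain of Example~\ref{ex:known} fails on an interval because the ratio of its exchanges depends on $a$. We will use a directed cycle, located on one side of the cut, to make this ratio almost independent of $a$. For $j=0,\ldots,\ell-1$ and $t\ge0$, let
\[
p_j(t)=e^{-t}\sum_{r\ge0,\ r\equiv j\ (\mathrm{mod}\ \ell)}\frac{t^r}{r!}.
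\]
These are the transition probabilities of the continuous-time walk on a directed $\ell$-cycle.

\begin{lemma}\label{lem:synthesis}
Let $\ell\ge3$. There are $\delta>0$ and a probability measure $\nu$ on pairs $(j,\tau)\in\{0,\ldots,\ell-1\}\times(0,\infty)$ such that the function
\[
b(\eta)=2(1-e^{-\eta})-(1-e^{-\eta})^2\int p_j(\tau\eta)\,d\nu(j,\tau)
\]
satisfies $|b(\eta)-(2-1/\ell)|\le4\exp(-\delta\eta^{\ell/2})$ for all $\eta>0$.
\end{lemma}

\begin{proof}
Put $\phi=\pi/\ell\le\pi/3$. For $\eta\ne0$ in the sector $|\arg\eta|\le\phi$, define
\[
q=e^{-\eta},\qquad E=\exp(-\delta\eta^{\ell/2}),\qquad
T=2(1-q)-\frac{(1-q)^2}\ell-\Bigl(2-\frac1\ell\Bigr),\qquad
f=T\,\frac{(1-E)^2}{(1-q)^2}.
\]
Since $T=q\,(-2+(2-q)/\ell)$, we have $|T|\le2|q|$. It suffices to find $\delta$ and $\nu$ such that
\begin{equation}\label{eq:target}
\int p_j(\tau\eta)\,d\nu(j,\tau)=\frac1\ell+f(\eta)\qquad\text{for }\eta>0 .
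\end{equation}
Indeed, \eqref{eq:target} gives $b-(2-1/\ell)=TE(2-E)$, which has absolute value at most $4E$ for real $\eta$.

We first bound $f$ in the sector. Let $r=|\eta|$. Since $\re\eta^{\ell/2}\ge0$ and $\re\eta\ge r/2$,
\[
|1-E|\le\delta r^{\ell/2},\qquad|E'|\le\tfrac\ell2\,\delta r^{\ell/2-1},\qquad|q|\le e^{-r/2},\qquad|1-q|\ge\frac r{2+r}.
\]
It follows that
\[
|f|\le C\delta^2r^{\ell-2}(2+r)^2e^{-r/2},\qquad|f'|\le C\delta^2r^{\ell-3}(2+r)^3e^{-r/2}.
\]
Let $f_0(r)=f(re^{\ii\phi})$ for $r>0$, and $f_0(r)=0$ for $r\le0$. Because $\ell\ge3$, the function $f_0$ is absolutely continuous on $\R$, and both $f_0$ and $f_0'$ have $L^2$ norm at most $C\delta^2$. Put $\hat f_0(t)=\int f_0(r)e^{\ii tr}dr$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\int|\hat f_0(t)|\,dt\le\Bigl(\pi\int(1+t^2)|\hat f_0(t)|^2dt\Bigr)^{1/2}\le C\delta^2 .
\]

Next we apply Cauchy's formula on the boundary of the sector. The function $f$ vanishes at the corner, decays exponentially, and satisfies $f(\bar\eta)=\overline{f(\eta)}$. For $\eta>0$ we obtain
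\[
f(\eta)=-\frac1\pi\im\int_0^\infty\frac{f_0(r)}{r-\eta e^{-\ii\phi}}\,dr
=\frac1\pi\re\int_0^\infty\hat f_0(t)\exp\bigl(-\ii t\eta e^{-\ii\phi}\bigr)\,dt .
\]
The second equality uses $1/y=-\ii\int_0^\infty e^{\ii ty}dt$, which is valid for $\im y>0$. Let $\xi=e^{-2\pi\ii/\ell}$, so that $1-\xi=2\ii e^{-\ii\phi}\sin\phi$. The substitution $t=2\tau\sin\phi$ gives
\[
f(\eta)=\re\int_0^\infty g(\tau)\,e^{-\tau\eta(1-\xi)}\,d\tau
\]
for a function $g$ with $0<\|g\|_{L^1}\le C\delta^2$. Fix $\delta$ so small that $\|g\|_{L^1}\le1/\ell$.

Let $\nu$ have the density
\[
\frac{|g(\tau)|}{\ell\,\|g\|_{L^1}}+\re\bigl(g(\tau)\xi^j\bigr)
\]
with respect to counting measure in $j$ and Lebesgue measure in $\tau$. The density is nonnegative by the choice of $\delta$. Its total mass is 1 because $\sum_j\xi^j=0$. Finally, $\sum_jp_j(t)=1$ and $\sum_j\xi^jp_j(t)=e^{-t(1-\xi)}$, which gives \eqref{eq:target}.
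\end{proof}

\begin{theorem}\label{thm:sufficient}
Let $\ell\ge3$ and $0<\eps\le\frac12$. There are a time $n$ and a deterministic model with $\ell+4$ agents and cycle length at most $\ell$ such that
\[
\max_{a\in J}d_n(a)\le\eps\qquad\text{and}\qquad F_n\le C(\log(1/\eps))^{2/\ell}.
\]
The steady state of the model depends on $\eps$.
\end{theorem}

\begin{proof}
Let $R\ge1$ be a parameter, and let $N$ be a large integer. Define $\theta_0>0$ by $\exp(-2\theta_0(2-1/\ell))=\rho_*$, and put $\theta=\theta_0/N$. There are four \emph{heavy} agents $1,2,3,4$, each of weight $1/(4+\ell\theta)$, and $\ell$ \emph{light} agents $o_0,\ldots,o_{\ell-1}$, each of weight $\theta/(4+\ell\theta)$. These weights form $\mu$. Let $S$ consist of agents $1$, $2$ and all the light agents. For $a\in J$, write $\eta=Ra$ and $q=e^{-\eta}$.

\smallskip
\emph{Operations.} We use three kinds of operation.
\begin{enumerate}
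\item[(i)] A \emph{contact} of a light agent $o$ with a heavy agent $h\in\{3,4\}$ is the matrix $e^{-aL}$, where
\[
(Lx)_o=\frac R{1+\theta}(x_o-x_h),\qquad(Lx)_h=\frac{\theta R}{1+\theta}(x_h-x_o),
\]
and the other rows of $L$ vanish. It preserves $\theta x_o+x_h$ and multiplies $x_o-x_h$ by $q$.
\item[(ii)] A \emph{rotation} of duration $\tau$ is the matrix $e^{-aL}$, where $(Lx)_{o_j}=\tau R(x_{o_j}-x_{o_{j-1}})$ with indices modulo $\ell$, and the rows of the heavy agents vanish. It sends the indicator of $o_0$ to the vector with entry $p_j(\tau\eta)$ at $o_j$.
\item[(iii)] An \emph{averaging} of a set $U\subseteq S$ or $U\subseteq\bar S$ is the matrix $\Pi_U$ that replaces the values in $U$ by their $\mu$-weighted mean. It is the limit of $e^{-aL}$ with $L=T(I-\Pi_U)$ as $T\to\infty$, uniformly on $J$.
\end{enumerate}
For each of these matrices $L$ and all large $M$, the matrix $W=I-L/M$ is stochastic, has steady state $\mu$, and has cycle length at most $\ell$. Using $W$ for $M$ steps gives $(I-aL/M)^M$, which tends to $e^{-aL}$ uniformly on $J$. Hence any finite product of operations can be approximated arbitrarily well, uniformly on $J$, by the product $\Phi_a(n)$ of a deterministic model with cycle length at most $\ell$. For all $M$ and $T$, a contact contributes at most $\theta R/4$ to the double sum in \eqref{eq:cut}. The other operations contribute nothing.

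\smallskip
\emph{One trip.} Let $i\in\{1,2\}$ and $h\in\{3,4\}$, and let $U_i$ consist of $i$ and the light agents. A \emph{trip} with parameters $(j,\tau)$ consists of a contact of $o_0$ with $h$, a rotation of duration $\tau$, a contact of $o_j$ with $h$, and an averaging of $U_i$.

Suppose that all agents in $U_i$ start with value 1 and that $h$ starts with value 0. After the first contact, $o_0$ has value $q+O(\theta)$ and $h$ has value $\theta(1-q)+O(\theta^2)$. After the rotation, $o_j$ has value $1-(1-q)p_j(\tau\eta)+O(\theta)$. After the second contact, $h$ has value $\theta b_{j,\tau}(\eta)+O(\theta^2)$, where
\[
b_{j,\tau}(\eta)=2(1-q)-(1-q)^2p_j(\tau\eta)\in[0,2].
\]
All operations preserve $\mu^Tx$. So after the averaging, the agents in $U_i$ have value $1-\theta b_{j,\tau}(\eta)+O(\theta^2)$. The error terms are uniform in $j$, $\tau$ and $\eta$.

By linearity, if $U_i$ has a common value, then a trip preserves $(1+\ell\theta)x_i+x_h$ and multiplies $x_i-x_h$ by $1-2\theta b_{j,\tau}(\eta)+O(\theta^2)$.

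\smallskip
\emph{One phase.} Fix a sequence $(j_t,\tau_t)_{t\ge1}$ whose empirical distributions converge weakly to the measure $\nu$ of Lemma~\ref{lem:synthesis}. For $\eta\in[R\alpha,R\beta]$, the functions $(j,\tau)\mapsto b_{j,\tau}(\eta)$ are uniformly bounded and equicontinuous. Hence
\[
\frac1N\sum_{t=1}^Nb_{j_t,\tau_t}(\eta)\to b(\eta)\qquad\text{uniformly for }a\in J.
\]
A \emph{phase} for the pair $(i,h)$ is an averaging of $U_i$, followed by $N$ trips with parameters $(j_1,\tau_1),\ldots,(j_N,\tau_N)$. The initial averaging changes $x_i$ by $O(\theta)$. Recall that $\theta=\theta_0/N$. As $N\to\infty$ with $R$ fixed, the effect of a phase on the heavy agents therefore converges, uniformly on $J$, to an exchange between $i$ and $h$ of ratio
\[
\rho(a)=\exp(-2\theta_0b(Ra))\in(0,1].
\]
By Lemma~\ref{lem:synthesis} and the choice of $\theta_0$,
\begin{equation}\label{eq:ratio}
|\rho(a)-\rho_*|\le C\exp(-\delta(R\alpha)^{\ell/2})\qquad\text{for }a\in J.
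\end{equation}

\smallskip
\emph{The chain.} Average $S$ and $\bar S$, run phases for the four pairs in \eqref{eq:pairs}, and average $S$ and $\bar S$ again. The first and last operations are the orthogonal projection onto the span of $\1$ and $v_S$. The error of the product is thus the absolute value of the factor by which the four phases multiply the difference between the means of the two sides. As $N\to\infty$, this factor tends to $P(\rho(a))$ uniformly on $J$.

Since $P(\rho_*)=0$, by \eqref{eq:ratio} we can choose $R\le C(\log(1/\eps))^{2/\ell}$ so that $|P(\rho(a))|\le\eps/2$ on $J$. We then choose $N$, $T$ and $M$ large, in this order, to obtain a model with $d_n(a)\le\eps$ on $J$. There are $8N$ contacts, and $\mu(S)\mu(\bar S)\ge\frac15$ for large $N$. By \eqref{eq:cut},
\[
F_n\le F_n(v_S)\le5\cdot8N\cdot\frac{\theta R}4=10\,\theta_0R .\qedhere
\]
\end{proof}

\subsection{Necessary and Sufficient Flow}

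The last two theorems together give our main result.

\begin{theorem}[Finite Flow Theorem]\label{thm:main}
For every $\ell\ge2$ and every interval $J=[\alpha,\beta]$ with $0<\alpha<\beta<1$, there are positive constants $c$, $C$ and $\eps_0$ such that
\[
c\,\Bigl(\log\frac1\eps\Bigr)^{2/\ell}\ \le\ F^*_\ell(\eps)\ \le\ C\,\Bigl(\log\frac1\eps\Bigr)^{2/\ell}\qquad\text{for }0<\eps<\eps_0 .
\]
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:necessary}. For $\ell\ge3$, the upper bound is Theorem~\ref{thm:sufficient}. For $\ell=2$, take two agents and $W(k)=\frac12\1\1^T$. Then $F_n=n$ and $d_n(a)=(1-a)^n$.
\end{proof}

Taking $\ell=m$ and using Lemma~\ref{lem:cuts}, we obtain a statement about the models and the cut flows of the infinite flow theorem.

\begin{corollary}\label{cor:cuts}
Let an independent model with $m$ agents have a common positive steady state in expectation. If it reaches $\eps$-consensus on $J$ at time $n$, with $\eps<\eps_0$, then
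\[
\sum_{k=0}^{n-1}\EXP{W_S(k)}\ge c\,\Bigl(\log\frac1\eps\Bigr)^{2/m}\qquad\text{for every nontrivial }S\subset[m].
\]
Here $c$ and $\eps_0$ depend only on $m$ and $J$. If the model is reversible, then the exponent $2/m$ can be replaced by $1$, with constants that depend only on $J$.
\end{corollary}

By Example~\ref{ex:known}, the interval $J$ in this corollary cannot be replaced by a single point. By Example~\ref{ex:nosteady}, the assumption of a common positive steady state cannot be dropped.

\section{Conclusion}\label{sec:conclusion}

We have determined the order of the flow that a model with a common positive steady state needs in order to reach a given accuracy on an interval of step sizes. It is $\log(1/\eps)$ for reversible models, and $(\log(1/\eps))^{2/\ell}$ when the expected flow may circulate along cycles of length up to $\ell$. For reversible models the method gives sharp bounds. They show that, for most step sizes, the almost sure rate of an i.i.d.\ model is comparable to the spectral gap of its mean.

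Two questions are not settled here. For a fixed number $m\ge7$ of agents, Theorems~\ref{thm:necessary} and~\ref{thm:sufficient} place the exponent of the least flow between $2/m$ and $2/(m-4)$, and we do not know its exact value. We also do not know whether the upper bound of Theorem~\ref{thm:rate} has an analogue for i.i.d.\ models with cycle length at most $\ell$, when $\ell\ge3$.

\end{document}
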